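# THE ITERATION EXPONENT OF FULL-NEWTON PATH FOLLOWING FOR NONNEGATIVELY CONSTRAINED QUADRATIC PROGRAMS WITH BOUNDED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider convex quadratic programs in $n$ variables whose only constraints are $x\ge0$ and whose Hessian has condition number at most a fixed $\kappa>1$. Let
$$\alpha=\Big(3-\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\Big)^{-1}\in\Big(\frac13,\frac12\Big).$$
We show that the primal-dual full-Newton step algorithm with adaptive barrier updates, started near the central path, divides the barrier parameter by four in $O(n^\alpha\log n)$ iterations. We also construct problems of this class on which every sequence of Newton steps with bounded proximity to the central path needs $\Omega((n/\log n)^\alpha)$ iterations for the same task.

2020 *Mathematics Subject Classification.* 90C20, 90C51, 46E35.

*Key words and phrases.* Convex quadratic programs; full-Newton step; central path; iteration bounds; fractional Sobolev norms.

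## 1. INTRODUCTION

We study the quadratic program
$$(P)\qquad \min_x\Big\{c^Tx+\frac12x^TQx:\ x\ge0\Big\}$$
together with its dual
$$(D)\qquad \max_{(x,z)}\Big\{-\frac12x^TQx:\ z-Qx=c,\ z\ge0\Big\},$$
where $c\in\mathbb R^n$ and $Q$ is a symmetric positive definite matrix with condition number at most $\kappa$.

Primal-dual interior point methods for convex quadratic programs reduce the barrier parameter by a constant factor in $O(\sqrt n)$ iterations [6]. Achache and Goutali [1] obtain this bound with full-Newton steps. They point out that the directions $\Delta x$ and $\Delta z$ are no longer orthogonal, as they are in linear optimization (LO), and they regard this as a difficulty for the analysis. We ask whether the loss of orthogonality can lower the number of iterations, and by how much.

For $(P)$ we have $\Delta z=Q\Delta x$. By the Kantorovich inequality, the angle between the two directions is at most
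$$\varphi:=\arcsin\frac{\kappa-1}{\kappa+1}<\frac\pi2 .$$
In this paper, we show that for every fixed $\kappa>1$ the worst-case exponent of $n$, for Newton steps with bounded proximity to the central path, is exactly
$$\alpha:=\frac{\pi}{3\pi-2\varphi}.$$
The upper bound is Theorem 3.1 and the lower bound is Theorem 4.1. For example, $\alpha=3/8$ for $\kappa=3$ and $\alpha=2/5$ for $\kappa=3+2\sqrt2$. The exponent tends to $1/3$ as $\kappa\to1$, and the classical value $1/2$ appears only in the orthogonal limit $\varphi\to\pi/2$.

Exponents below $1/2$ are known under other hypotheses. Sonnevend, Stoer and Zhao [11] bounded the number of iterations by a curvature integral and obtained the exponents $1/4$ and $3/8$ for special classes of problems. The closest result is due to Vladu [13], who obtains the exponent $1/3$ for $(P)$ when $Q$ is an M-matrix. His proof relies on the nonnegativity of the inverse of such a matrix, whereas we make no assumption on signs. The recent bounds of Ma, Végh and Vladu [5] for complementarity problems improve the dependence on the handicap, and give $O(\sqrt n)$ for $(P)$. To our knowledge, no exponent below $1/2$ was known for the standard central path under a bound on $\kappa$ alone.

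Lower bounds for LO have the exponent $1/3$ in [11, 12] and exponents arbitrarily close to $1/2$ in [8]. Our examples borrow from these works the use of a large block of identical variables to drive a small block. We stress that our subject is the complexity of following the central path. For fixed $\kappa$, projected gradient methods solve $(P)$ at a linear rate which does not depend on $n$.

The upper bound comes from measuring the central path in a Sobolev norm of order between $1$ and $3/2$. The map $f\mapsto|f|$ is bounded in such norms, by results of Bourdaud and Meyer [2] and Oswald [9]. We need the best constant in one dimension. We have not found it in the literature, so we derive it here.

Section 2 describes the algorithm. Section 3 contains its complexity analysis, and Section 4 the lower bound. Section 5 concludes the paper.

Our notation is as follows. Products, quotients, powers and other scalar functions of vectors are taken coordinate-wise, and $e$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $p$-norm, and $(y)_+=\max(y,0)$. The Fourier transform is $\hat f(\xi)=\int f(\tau)\exp(-i\xi\tau)\,d\tau$. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\kappa$, and in Section 4 also on the proximity threshold $\beta$.

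## 2. AN ADAPTIVE PRIMAL-DUAL PATH-FOLLOWING ALGORITHM

We work under the following assumptions.

- We have $n\ge2$, and $\kappa>1$ is fixed.
- The eigenvalues of $Q$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

The second assumption is a normalization. For a positive diagonal matrix $D_0$, the substitution $(x,z,Q,c)\to(D_0^{-1}x,D_0z,D_0QD_0,D_0c)$ does not affect the algorithm below. Hence it is enough that some matrix $D_0QD_0$ has condition number at most $\kappa$.

A pair $(x,z)$ is strictly feasible if $z=Qx+c$, $x>0$ and $z>0$. For each $\mu>0$ exactly one such pair satisfies $xz=\mu e$. This is the $\mu$-center $(x(\mu),z(\mu))$, and it depends smoothly on $\mu$. The Newton direction with target $\mu_+$ is defined by
$$\Delta z=Q\Delta x,\qquad z\Delta x+x\Delta z=\mu_+e-xz. \tag{1}$$
As in [1], we use the proximity measure
$$\delta(xz;\mu)=\frac12\|v^{-1}-v\|,\qquad v=\sqrt{\frac{xz}{\mu}}.$$
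Note that $\|v-e\|\le2\delta(xz;\mu)$.

To choose the barrier update, put $d=\sqrt{x/z}$, $u=\log d$, $D=\operatorname{diag}(d)$ and $\bar Q=DQD$. Define
$$S(u)=(I-\bar Q)(I+\bar Q)^{-1},\qquad h(u)=S(u)e,\qquad \omega(u)=\|h(u)\|_4+n^{1/4}.$$
Since $\|S(u)\|\le1$, we have $1\le\omega(u)\le2\sqrt n$. The vector $h$ and the solution of (1) are both obtained from one factorization of $I+\bar Q$.

### 2.1. Algorithm.

> **Input:** an accuracy $\epsilon>0$; a strictly feasible $(x^0,z^0)$ and $\mu_0>0$ with $\delta(x^0z^0;\mu_0)\le\frac12$.
>
> Set $(x,z,\mu):=(x^0,z^0,\mu_0)$.
>
> **While** $n\mu\ge\epsilon$ **do**
>
> 1. compute $\omega(u)$, and set $\theta:=1/(5\omega(u))$ and $\mu_+:=(1-\theta)\mu$;
> 2. solve (1);
> 3. set $(x,z,\mu):=(x+\Delta x,\ z+\Delta z,\ \mu_+)$.

Fig. 1. Algorithm 2.1

This is the algorithm of [1] with an adaptive $\theta$. Adaptive updates are classical [10, 11], and a similar rule is used in [13]. The algorithm does not need to know $\kappa$. The analysis also covers any larger $\theta<1$ for which the new point is strictly feasible and has proximity at most $\frac12$.

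## 3. COMPLEXITY ANALYSIS

We shall often use the variables
$$r=\frac{x-z}2,\qquad s=\frac{x+z}2=\sqrt{xz+r^2}.$$
The equation $z=Qx+c$ is equivalent to
$$r=Ts+\bar r,\qquad T=(I+Q)^{-1}(I-Q),\qquad \bar r=-(I+Q)^{-1}c. \tag{2}$$
The assumption on the eigenvalues of $Q$ says exactly that the symmetric matrix $T$ satisfies
$$\|T\|\le\gamma:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\frac\varphi2 .$$

We first check that the algorithm is well defined.

**Lemma 3.1.** *Let $(x,z)$ be strictly feasible with $\delta(xz;\mu)\le\frac12$, and let $\theta=1/(5\omega(u))$. Then the full-Newton step gives a strictly feasible pair $(x_+,z_+)$ with $\delta(x_+z_+;\mu_+)\le\frac12$.*

*Proof.* Let $d_x=d^{-1}\Delta x/\sqrt\mu$ and $d_z=d\Delta z/\sqrt\mu$. System (1) becomes
$$d_z=\bar Qd_x,\qquad d_x+d_z=(1-\theta)v^{-1}-v=:2g.$$
Thus $d_x=g+Sg$ and $d_z=g-Sg$. We have $g=g_0-\frac\theta2e$, where
$$2g_0=(v^{-1}-v)\big(e-\theta(e+v)^{-1}\big),$$
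so $\|g_0\|\le\frac12$. Hence both $\|g\|_4$ and $\|Sg\|_4$ are at most $\frac12+\frac12\theta\omega=\frac35$.

The vector
$$\frac{x_+z_+}{\mu_+}-e=\frac{g^2-(Sg)^2}{1-\theta}$$
therefore has maximum norm at most $\frac9{20}<\frac12$ and squared Euclidean norm at most $2(\frac9{20})^2<\frac12$. In particular, the product of $v+d_x$ and $v+d_z$ is positive. Their sum is $v+(1-\theta)v^{-1}>0$, so $x_+>0$ and $z_+>0$. Finally, with $v_+^2=x_+z_+/\mu_+$,
$$4\delta^2(x_+z_+;\mu_+)=\|v_+^{-1}(v_+^2-e)\|^2\le1.\qquad\square$$

**Remark 3.1.** A value of $\theta$ fixed in advance must be $O(1/\sqrt n)$ for every $\kappa>1$. Indeed, take $T=\gamma R$, where $R$ is a symmetric orthogonal matrix with $Re=(\sqrt n,0,\dots,0)^T$. Choose $c$ so that $x=z=e$ is the $1$-center. A full step from this point gives $(x_+)_1=1-\theta(1+\gamma\sqrt n)/2$. Thus the improvement has to come from an average along the path.

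The next two lemmas bound the number of iterations by an integral, in the manner of [11].

**Lemma 3.2.** *For all $u,u'\in\mathbb R^n$ we have $|\log\omega(u)-\log\omega(u')|\le\|u-u'\|_4$.*

*Proof.* Let $\xi\in\mathbb R^n$ and $\Xi=\operatorname{diag}(\xi)$. The derivative of $\bar Q$ in the direction $\xi$ is $\Xi\bar Q+\bar Q\Xi$. Since $S=2(I+\bar Q)^{-1}-I$, the derivative of $S$ is
$$-\tfrac12\big((I+S)\Xi(I-S)+(I-S)\Xi(I+S)\big)=S\Xi S-\Xi .$$
So the derivative of $h$ is $S(\xi h)-\xi$. Its $4$-norm is at most
$$\|\xi h\|+\|\xi\|_4\le\|\xi\|_4(\|h\|_4+1)\le\|\xi\|_4\,\omega .$$
Integration along the segment from $u$ to $u'$ gives the result. $\square$

Let $\bar\omega(\ell)$ be the value of $\omega$ at the $\mu$-center with $\ell=\log\mu$. Differentiating $xz=\mu e$ and $z=Qx+c$ along the central path gives
$$\frac{d\log x}{d\ell}=\frac{e+h}2,\qquad\frac{d\log z}{d\ell}=\frac{e-h}2,\qquad\frac{du}{d\ell}=\frac h2 . \tag{3}$$

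**Lemma 3.3.** *If $\epsilon\le n\mu_0$, the number of iterations of Algorithm 2.1 is at most*
$$30\int_{\log(\epsilon/n)-1}^{\log\mu_0}\bar\omega(\ell)\,d\ell .$$

*Proof.* Consider an iteration which starts from $(x,z,\mu)$. Write $\omega=\omega(u)$, and let $\xi$ be the difference between $u$ and its value at the $\mu$-center. Since $Q$ is positive definite,
$$0\le\frac{(x-x(\mu))^T(z-z(\mu))}{\mu}=\sum_i(v_i^2+1-2v_i\cosh\xi_i)\le\|v-e\|^2-\sum_iv_i\xi_i^2 .$$
From $\delta\le\frac12$ we get $\|v-e\|\le1$ and $v\ge\frac12e$. Hence $\|\xi\|\le\sqrt2$, and Lemma 3.2 gives $1/\bar\omega(\log\mu)\le5/\omega$.

By Lemma 3.2 and (3), $|(\log\bar\omega)'|\le\bar\omega/2$ almost everywhere. So $1/\bar\omega$ is Lipschitz with constant $\frac12$. It follows that $\bar\omega\ge\omega/6$ on the interval $[\log\mu-\frac1{5\omega},\log\mu]$, and the integral of $\bar\omega$ over this interval is at least $\frac1{30}$.

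Since $\log(1-\theta)\le-\theta$, the intervals belonging to different iterations do not overlap. They all lie in the stated range of integration. $\square$

To estimate the integral, we introduce a Sobolev seminorm of order $p/2$, where $2<p<3$. Let $\mathcal F$ be the space of continuous functions $f:\mathbb R\to\mathbb R$ which are piecewise smooth, with finitely many pieces, and equal to one constant $f(\infty)$ outside a bounded interval. Put
$$[f]^2=\frac1{2\pi}\int|\xi|^p\,\big|\widehat{f-f(\infty)}(\xi)\big|^2d\xi .$$
This is finite, because the Fourier transform is $O(\xi^{-2})$. We write $[f,g]$ for the associated bilinear form, and $[f]^2=\sum_i[f_i]^2$ for vector functions. We also set
$$\rho_p=\sin\frac{\pi(p-2)}2,\qquad A_p=\frac{\Gamma(p-1)\rho_p}{2\pi},\qquad H_p=\frac1\pi\,\Gamma\Big(\frac{p+1}2\Big)^2 .$$

Plancherel's theorem gives the standard formula
$$[f]^2=A_p\iint\frac{(f'(\tau)-f'(\sigma))^2}{|\tau-\sigma|^{p-1}}\,d\tau\,d\sigma . \tag{4}$$
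Suppose that $f,g\in\mathcal F$ are supported in bounded intervals with disjoint interiors. Then (4) gives
$$[f,g]=-2A_p\iint f'(\tau)g'(\sigma)|\tau-\sigma|^{1-p}\,d\tau\,d\sigma .$$
Integrating by parts once in each variable, we obtain
$$[f,g]=\frac{\Gamma(p+1)\rho_p}\pi\iint\frac{f(\tau)g(\sigma)}{|\tau-\sigma|^{p+1}}\,d\tau\,d\sigma . \tag{5}$$
The integrals involved converge absolutely even if the intervals touch, since $f$ and $g$ are Lipschitz and $p<3$. Formula (5) is a case of an identity of Musina and Nazarov [7].

The next lemma contains a Hardy inequality on an interval. The half-line argument in its proof is classical [3]. Weights of this form, and the use of inversions, appear in [4] for orders below one.

**Lemma 3.4.** *Let $J=(\tau_1,\tau_2)$ be bounded, and let $w_J(\tau)=|\tau-\tau_1||\tau-\tau_2|/(\tau_2-\tau_1)$. If $f\in\mathcal F$ vanishes outside $J$, then*
$$[f]^2\ge H_p\int_Jf^2w_J^{-p}. \tag{6}$$
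*Moreover, for $\tau\in J$,*
$$\int_{\mathbb R\setminus J}\frac{w_J(\sigma)^{(p-1)/2}}{|\tau-\sigma|^{p+1}}\,d\sigma=\frac{\pi H_p}{\Gamma(p+1)}\,w_J(\tau)^{-(p+1)/2}. \tag{7}$$

*Proof.* First let $F\in C_c^\infty(0,\infty)$, and let $G$ be its Riemann–Liouville derivative of order $p/2$. Then $G$ vanishes on $(-\infty,0]$ and $\hat G=(i\xi)^{p/2}\hat F$, so $\|G\|_{L^2}=[F]$. Also
$$y^{-p/2}F(y)=\frac1{\Gamma(p/2)}\int_0^1(1-\eta)^{p/2-1}G(\eta y)\,d\eta .$$
The function $y\mapsto G(\eta y)$ has $L^2$-norm $\eta^{-1/2}[F]$. Minkowski's inequality therefore gives
$$\int_0^\infty F(y)^2y^{-p}\,dy\le\Big(\frac{\Gamma(1/2)}{\Gamma((p+1)/2)}\Big)^2[F]^2=\frac{[F]^2}{H_p}. \tag{8}$$

The map $\psi(\tau)=(\tau-\tau_1)/(\tau_2-\tau)$ sends $J$ onto $(0,\infty)$, and the exterior of $J$ onto $(-\infty,0)\setminus\{-1\}$. It satisfies
$$\frac{|\psi|}{\psi'}=w_J,\qquad(\psi(\tau)-\psi(\sigma))^2=\psi'(\tau)\psi'(\sigma)(\tau-\sigma)^2. \tag{9}$$
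For $f\in C_c^\infty(J)$ and complex $q$, define $F_q\in C_c^\infty(0,\infty)$ by $F_q(\psi(\tau))=\psi'(\tau)^{(q-1)/2}f(\tau)$. We claim that
$$\int|\xi|^q\hat f(\xi)\hat f(-\xi)\,d\xi=\int|\xi|^q\hat F_q(\xi)\hat F_q(-\xi)\,d\xi\qquad(\operatorname{Re}q>-1).$$
For $-1<q<0$, the two sides are the same multiple of
$$\iint \frac{f(\tau)f(\sigma)}{|\tau-\sigma|^{1+q}}\,d\tau\,d\sigma\qquad\text{and}\qquad\iint \frac{F_q(y)F_q(y')}{|y-y'|^{1+q}}\,dy\,dy',$$
respectively. These integrals are equal by (9). Both sides of the claim are holomorphic in $q$, so the claim follows.

In particular $[F_p]=[f]$. By (9) we also have $\int F_p^2y^{-p}\,dy=\int f^2w_J^{-p}\,d\tau$. So (8) proves (6) for $f\in C_c^\infty(J)$. For general $f$, we shrink the support by a dilation about the midpoint of $J$, mollify, and use Fatou's lemma.

Finally, put $y=\psi(\tau)$ and substitute $\eta=-\psi(\sigma)$. By (9), the left side of (7) equals
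$$\psi'(\tau)^{(p+1)/2}\int_0^\infty\frac{\eta^{(p-1)/2}}{(y+\eta)^{p+1}}\,d\eta=\Big(\frac{\psi'(\tau)}y\Big)^{(p+1)/2}\frac{\Gamma((p+1)/2)^2}{\Gamma(p+1)} .$$
This is the right side of (7). $\square$

The constant in the following lemma determines the exponent $\alpha$.

**Lemma 3.5.** *If $f\in\mathcal F$ and the set $\{f\ne0\}$ has finitely many components, then*
$$[\,|f|\,]\le C_p[f],\qquad C_p:=\tan\frac{\pi(p-1)}4 .$$

*Proof.* Assume first that $f(\infty)=0$. For each component $J$ of $\{f\ne0\}$, let $f_J$ equal $|f|$ on $J$ and zero elsewhere. Put
$$P=\sum_J[f_J]^2,\qquad X=\sum_{J\ne J'}[f_J,f_{J'}],$$
where the second sum runs over ordered pairs. Its terms are nonnegative by (5). Hence
$$[\,|f|\,]^2=P+X,\qquad [f]^2\ge P-X .$$

We show that $X\le\rho_pP$. Define $\Phi=w_J^{(p-1)/2}$ on each component $J$. If $\sigma\in J'$ and $J'\ne J$, then
$$w_{J'}(\sigma)\le\operatorname{dist}(\sigma,\partial J')\le\operatorname{dist}(\sigma,J)\le w_J(\sigma),$$
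so $\Phi(\sigma)\le w_J(\sigma)^{(p-1)/2}$. We insert into (5) the inequality
$$2|f(\tau)f(\sigma)|\le f(\tau)^2\frac{\Phi(\sigma)}{\Phi(\tau)}+f(\sigma)^2\frac{\Phi(\tau)}{\Phi(\sigma)} .$$
Using symmetry, then (7), and then (6), we get
$$\begin{aligned}
X&\le\frac{\Gamma(p+1)\rho_p}\pi\sum_J\int_J\frac{f(\tau)^2}{\Phi(\tau)}\int_{\mathbb R\setminus J}\frac{w_J(\sigma)^{(p-1)/2}}{|\tau-\sigma|^{p+1}}\,d\sigma\,d\tau\\
&=\rho_pH_p\sum_J\int_Jf^2w_J^{-p}\ \le\ \rho_pP .
\end{aligned}$$
Since $(1+\rho_p)/(1-\rho_p)=C_p^2$, the lemma holds when $f(\infty)=0$.

In general, take a smooth function $\eta$ which equals $1$ on $[-1,1]$, is positive on $(-2,2)$, and vanishes elsewhere. Put $\eta_R(\tau)=\eta(\tau/R)$. For large $R$,
$$f\eta_R=f+f(\infty)(\eta_R-1),\qquad|f\eta_R|=|f|+|f(\infty)|(\eta_R-1).$$
We apply the first case to $f\eta_R$ and let $R\to\infty$. Since $[\eta_R]=R^{(1-p)/2}[\eta]\to0$, the result follows. $\square$

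Next, we show that the seminorm of a positive function controls its logarithmic derivative. This is a fractional form of Glaeser's inequality.

**Lemma 3.6.** *If $f\in\mathcal F$ is smooth and positive, then*
$$\int f^2\,|f'/f|^p\,d\tau\le\frac8{A_p}[f]^2 .$$

*Proof.* Fix $\tau$ with $f'(\tau)<0$, and let $l=2f(\tau)/|f'(\tau)|$. Then
$$\int_\tau^{\tau+l}(f'(\sigma)-f'(\tau))\,d\sigma=f(\tau+l)+f(\tau)\ge\frac l2|f'(\tau)| .$$
By the Cauchy–Schwarz inequality,
$$\int\frac{(f'(\sigma)-f'(\tau))^2}{|\tau-\sigma|^{p-1}}\,d\sigma\ge\frac14f'(\tau)^2l^{2-p}\ge\frac18|f'(\tau)|^pf(\tau)^{2-p}.$$
If $f'(\tau)>0$, the same argument applies to $[\tau-l,\tau]$. It remains to integrate in $\tau$ and use (4). $\square$

Now let
$$p_*:=\frac1\alpha=3-\frac{2\varphi}\pi .$$
Then $C_{p_*}=\cot(\varphi/2)=1/\gamma$, so $\gamma C_p<1$ for $2<p<p_*$. Fix once and for all a smooth positive $\chi\in\mathcal F$ with $\chi(\tau)=\tau$ on $[\frac12,1]$.

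The usual analysis rests on the bound $\|h\|^2\le n$. The next lemma shows that, on average along the path, the power $2$ can be raised to any $p<p_*$.

**Lemma 3.7.** *Let $2<p<p_*$ and $t_0>0$. Let $h(\tau)$ be the vector $h$ at the center with $\mu=t_0^2\tau^2$. Then*
$$\int_{1/2}^1\big\|(|h(\tau)|-e)_+\big\|_p^p\,d\tau\le\frac{128\,C_p^2[\chi]^2}{A_p(1-\gamma C_p)^2}\;n .$$

*Proof.* Put $t(\tau)=t_0\chi(\tau)$, and evaluate $x,z,r,s$ at the center with $\mu=t(\tau)^2$. Their coordinates are smooth functions in $\mathcal F$. Since the seminorm ignores constants, (2) gives
$$[r]\le\gamma[s]. \tag{10}$$

Consider the probability measure $dm(y)=\frac12(1+y^2)^{-3/2}dy$, which satisfies $\int|y|\,dm(y)=1$. For real $\zeta$ we have $\sqrt{1+\zeta^2}=\int|\zeta-y|\,dm(y)$. Indeed, both sides are even, have the same second derivative, and agree at $0$. Therefore
$$s=\sqrt{t^2e+r^2}=\int|r-yte|\,dm(y).$$
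By Sard's theorem, almost every $y$ is a regular value of all the functions $r_i/t$. For such $y$, each function $r_i-yt$ has finitely many zeros. Minkowski's inequality and Lemma 3.5 now give
$$[s]\le C_p\int[r-yte]\,dm(y)\le C_p\big([r]+\sqrt n\,t_0[\chi]\big).$$
Combining this with (10), we obtain
$$[x]^2+[z]^2=2[s]^2+2[r]^2\le4[s]^2\le\frac{4C_p^2[\chi]^2}{(1-\gamma C_p)^2}\,nt_0^2 .$$

On $[\frac12,1]$ we have $d\ell/d\tau=2/\tau$. By (3), both $|x_i'/x_i|$ and $|z_i'/z_i|$ are at least $(|h_i|-1)_+$ there. Moreover $\max(x_i,z_i)^2\ge t_0^2/4$. We apply Lemma 3.6 to all $x_i$ and $z_i$ and add the results. This yields
$$\frac{t_0^2}4\int_{1/2}^1\big\|(|h|-e)_+\big\|_p^p\,d\tau\le\frac8{A_p}\big([x]^2+[z]^2\big),$$
which proves the lemma. $\square$

We can now state the iteration bound.

**Theorem 3.1.** *Let $Q$ have condition number at most $\kappa$, and let $\epsilon\le n\mu_0$. Started from a strictly feasible pair with $\delta(x^0z^0;\mu_0)\le\frac12$, Algorithm 2.1 stops after*
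$$O\Big(n^\alpha\log n\,\Big(1+\log\frac{n\mu_0}\epsilon\Big)\Big)$$
*iterations. It returns a strictly feasible pair for $(P)$ and $(D)$ with $x^Tz\le4\epsilon$. The implied constant depends only on $\kappa$.*

*Proof.* Take
$$p=p_*-\frac{p_*-2}{2+\log n}.$$
Then $p$ stays in a compact subinterval of $(2,3)$ which depends only on $\kappa$. So $C_p$, $1/A_p$ and $[\chi]$ are $O(1)$. Also $n^{1/p}=O(n^\alpha)$, and
$$1-\gamma C_p=\gamma(C_{p_*}-C_p)\ge\frac{\pi\gamma}4\cdot\frac{p_*-2}{2+\log n}.$$

Since $p<4$, we have $\omega\le\|(|h|-e)_+\|_p+2n^{1/4}$. By Hölder's inequality and Lemma 3.7, the integral of $\bar\omega$ over any interval of length $\log4$ is
$$O\big((n\log^2n)^{1/p}+n^{1/4}\big)=O(n^\alpha\log n).$$
Lemma 3.3 gives the number of iterations. At termination,
$$x^Tz=\mu\|v\|^2\le\mu(\sqrt n+1)^2\le4\epsilon.\qquad\square$$

## 4. A LOWER BOUND

In this section, we show that the exponent $\alpha$ cannot be improved. We first solve a parametric complementarity problem in closed form. Then we build a problem $(P)$ whose central path follows this solution.

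Let $0<a<\varphi/\pi$ and let $N$ be an even positive integer. Vectors in $\mathbb R^N$ are indexed by $0,\dots,N-1$. Consider the Cauchy–Toeplitz matrix
$$M_{jk}=\frac{\sin\pi a}{\pi(k-j+a)}=\frac1{2\pi}\int_0^{2\pi}\exp\big(ia(\vartheta-\pi)\big)\exp\big(i(k-j)\vartheta\big)\,d\vartheta .$$
Its symbol has modulus one and real part at least $\cos\pi a$. Hence $\|My\|\le\|y\|$ and $y^TMy\ge\cos(\pi a)\|y\|^2$ for all $y$. It follows that
$$2y^TMy\ge\cos(\pi a)\big(\|y\|^2+\|My\|^2\big),$$
which is the same as $\|y-My\|\le\tan(\pi a/2)\|y+My\|$.

Put $q=(0,1,\dots,N-1)^T$ and
$$T_0=(I+M)^{-1}(I-M),\qquad b=(1-a)(I+M)^{-1}e,\qquad \bar b=(I+M)^{-1}q .$$
The preceding inequalities give
$$\|T_0\|\le\gamma_0:=\tan\frac{\pi a}2<\gamma,\qquad\|b\|\le\sqrt N .$$

**Lemma 4.1.** *For $0\le\lambda\le N$, the equation $\tilde r=T_0|\tilde r|+\lambda b-\bar b$ has a solution $\tilde r(\lambda)$ such that*
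$$\operatorname{sign}(\lambda-j)\,\tilde r_j(\lambda)\ge\frac18(j+1)^a|j-\lambda|^{1-a}\qquad\text{whenever }|j-\lambda|\ge1. \tag{11}$$

*Proof.* With $\tilde x=|\tilde r|+\tilde r$ and $\tilde z=|\tilde r|-\tilde r$, the equation is equivalent to
$$\tilde z=M\tilde x+q-(1-a)\lambda e,\qquad\tilde x,\tilde z\ge0,\qquad\tilde x\tilde z=0. \tag{12}$$
First let $\lambda=m$ be an integer. Consider the partial fraction expansion
$$R(\zeta):=\frac{\prod_{j=0}^m(\zeta-j)}{\prod_{k=0}^{m-1}(\zeta-k-a)}=\zeta-(1-a)m+\sum_{k=0}^{m-1}\frac{c_k}{k+a-\zeta}.$$
We compute the residues and use the inequality $1+y/l\ge(1+1/l)^y$ for $0\le y\le1$. This gives
$$c_k=a(1-a)\prod_{l=1}^k\Big(1+\frac al\Big)\prod_{l=1}^{m-k-1}\Big(1+\frac{1-a}l\Big)\ge a(1-a)(k+1)^a(m-k)^{1-a}.$$

Set $\tilde x_k=\pi c_k/\sin\pi a$ for $k<m$, and $\tilde x_k=0$ otherwise. The first equation in (12) then reads $\tilde z_j=R(j)$. So $\tilde z_j=0$ for $j\le m$, while for $j>m$,
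$$\tilde z_j=(j-m)\prod_{l=j-m+1}^j\frac l{l-a}\ge(j-m)\Big(\frac{j+1}{j-m+1}\Big)^a\ge\frac12(j+1)^a(j-m)^{1-a}.$$
Thus (12) holds. Since $\sin\pi a\le\pi a$ and $a<\frac12$, we have for all $j$
$$\operatorname{sign}(m-j)\,\tilde r_j(m)\ge\frac14(j+1)^a|j-m|^{1-a}.$$

For $m<\lambda<m+1$, interpolate linearly between the solutions at $m$ and $m+1$. Then $\tilde x$ is supported on $\{j\le m\}$ and $\tilde z$ on $\{j\ge m+1\}$, so (12) still holds. If $|j-\lambda|\ge1$, the points $m$ and $m+1$ lie on the same side of $j$, at distance at least $|j-\lambda|/2$. This proves (11). $\square$

The next lemma shows that a barrier term moves this solution by an amount which does not grow with $N$.

**Lemma 4.2.** *Let $0<\lambda\le N$ and $0<t\le\lambda^a$. The equation*
$$y=T_0\sqrt{t^2e+y^2}+\lambda b-\bar b \tag{13}$$
*has a unique solution, and $\|y-\tilde r(\lambda)\|\le K_1t$, where $K_1$ depends only on $\kappa$.*

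*Proof.* The right side of (13) is a contraction in $y$ with constant at most $\gamma$. So there is a unique solution, and
$$\|y-\tilde r\|\le\frac{\|g\|}{1-\gamma},\qquad g:=\sqrt{t^2e+\tilde r^2}-|\tilde r| .$$
At most two indices satisfy $|j-\lambda|<1$, and for them $0\le g_j\le t$. For the other indices, (11) gives
$$g_j^2\le\frac{t^4}{4\tilde r_j^2}\le16t^2\sigma_j,\qquad\sigma_j:=\Big(\frac\lambda{j+1}\Big)^{2a}|j-\lambda|^{2a-2}.$$
The sum of these $\sigma_j$ over $j+1\ge\lambda/2$ is at most $4\sum_{l\ge1}l^{2a-2}\le8/(1-2a)$. Indices with $j+1<\lambda/2$ exist only if $\lambda>2$, and they contribute at most
$$\lambda^{2a}\Big(\frac\lambda2\Big)^{2a-2}\frac{(\lambda/2)^{1-2a}}{1-2a}=\frac{2\lambda^{2a-1}}{1-2a}\le\frac2{1-2a}.$$
Since $1-2a>1-2\varphi/\pi>0$, the lemma follows. $\square$

The matrix $T_0$ is not symmetric, and $\lambda$ is not yet related to $\mu$. The following construction settles both points.

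**Lemma 4.3.** *Let $0<\nu\le1$, $t_0=\nu N^a$ and $n_0=n-2N>0$. Suppose that*
$$\gamma_0^2+\frac{2N^{3-2a}}{\nu^2n_0}\le\gamma^2. \tag{14}$$
*Then there is a problem $(P)$ in $n$ variables, satisfying the assumptions of Section 2, with the following property. For $0<\mu\le t_0^2$, the vector $y$ of the first $N$ coordinates of $r$ at the $\mu$-center satisfies*
$$\|y-\tilde r(\lambda)\|\le K_1\sqrt\mu,\qquad\lambda=\frac{N\sqrt\mu}{t_0}.$$

*Proof.* Write vectors of $\mathbb R^n$ as $s=(s^1,s^2,s^3)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{n_0}$. Define a matrix $W$ by
$$Ws=(w,-w,0),\qquad w=T_0\frac{s^1+s^2}2+\frac{N\,e^Ts^3}{n_0t_0}\,b .$$
We have
$$\|Ws\|\le\gamma_0\|(s^1,s^2)\|+\sqrt{\frac{2N^3}{n_0t_0^2}}\,\|s^3\|,$$
so $\|W\|\le\gamma$ by (14).

Let $E=\{s:s^1=s^2\}$. The matrix $W$ maps $E$ into $E^\perp$ and vanishes on $E^\perp$. Hence the symmetric matrix $T=W+W^T$ satisfies $\|T\|=\|W\|\le\gamma$, and $T=W$ on $E$. Put
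$$\bar r=(-\bar b,\bar b,0),\qquad Q=(I-T)(I+T)^{-1},\qquad c=-(I+Q)\bar r .$$
Then $Q$ is symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, and (2) holds with this $T$ and $\bar r$.

Let $t=\sqrt\mu$. Then $t=\nu N^{a-1}\lambda\le\lambda^a$. Let $y$ solve (13), and put $r=(y,-y,0)$ and $s=\sqrt{\mu e+r^2}$. Since $s\in E$ and $s^3=te$, equation (13) gives $r=Ts+\bar r$. So $(s+r,s-r)$ is the $\mu$-center, and Lemma 4.2 gives the estimate. $\square$

We now specify the methods covered by the lower bound. Fix $\beta>0$. A sequence $(x^k,z^k,\mu_k)$, $k\ge0$, is called *$\beta$-admissible* if each $(x^k,z^k)$ is strictly feasible, $0<\mu_k\le\mu_0$, $\delta(x^kz^k;\mu_k)\le\beta$, and each step has at least one of the following properties:

- (i) it equals $\eta(\Delta x,\Delta z)$, where $0\le\eta\le1$ and $(\Delta x,\Delta z)$ solves (1) for some target $\mu_+\in[0,\mu_0]$;
- (ii) its midpoint $(x,z)$ satisfies $\delta(xz;\mu)\le\beta$ for some $\mu\in(0,\mu_0]$.

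Case (i) includes full and damped Newton steps with any barrier updates, as well as affine-scaling predictor steps. Case (ii) allows arbitrary search directions.

**Theorem 4.1.** *Fix $\kappa>1$ and $\beta>0$. For every sufficiently large $n$, there are a problem $(P)$ in $n$ variables, with $Q$ of condition number at most $\kappa$, and a number $\mu_0>0$ with the following property. Every $\beta$-admissible sequence starting at the parameter $\mu_0$ needs*
$$\Omega\Big(\Big(\frac n{\log n}\Big)^\alpha\Big)$$
*steps to reach $\mu_k\le\mu_0/4$.*

*Proof.* Put
$$L=1+2\beta,\qquad K_2=K_1+\frac{2\beta}{1-\gamma},\qquad\nu=\frac1{16(K_2+L)} .$$
Let $a=\varphi/\pi-1/\log n$, and let $N$ be the largest even integer with
$$N^{p_*}\le\frac{\gamma\nu^2n}{32\log n}.$$
For large $n$ we have $a>0$, $N\ge2$ and $n_0\ge n/2$. Moreover $N^{3-2a}=N^{p_*}N^{2/\log n}\le8N^{p_*}$ and $\gamma-\gamma_0\ge\pi/(2\log n)$. Therefore
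$$\frac{2N^{3-2a}}{\nu^2n_0}\le\frac\gamma{\log n}\le\gamma^2-\gamma_0^2 ,$$
which is (14). We take the problem of Lemma 4.3 and $\mu_0=t_0^2$.

Consider a $\beta$-admissible sequence, and put $\lambda_k=N\sqrt{\mu_k}/t_0$. Let $r^k,s^k,v^k$ belong to the $k$-th iterate, and let $r(\mu_k)$ belong to the $\mu_k$-center. Since $s^k=\sqrt{\mu_k(v^k)^2+(r^k)^2}$, equation (2) gives
$$\|r^k-r(\mu_k)\|\le\gamma\big(\|r^k-r(\mu_k)\|+\sqrt{\mu_k}\,\|v^k-e\|\big).$$
Together with $\|v^k-e\|\le2\beta$ and Lemma 4.3, this yields
$$|r^k_j-\tilde r_j(\lambda_k)|\le K_2t_0\qquad(0\le j<N). \tag{15}$$

Next, $\delta(xz;\mu)\le\beta$ implies $xz\le L^2\mu e$. In case (i) we therefore have
$$x^kz^{k+1}+z^kx^{k+1}=(2-\eta)x^kz^k+\eta\mu_+e\le3L^2\mu_0e .$$
In case (ii) we have $(x^k+x^{k+1})(z^k+z^{k+1})\le4L^2\mu_0e$. In both cases, positivity gives
$$x^kz^{k+1}\le4L^2\mu_0e. \tag{16}$$

Suppose that $\lambda_k\ge N/2$ and $\lambda_{k+1}\le\lambda_k-3$. Let $j=\lfloor\lambda_k\rfloor-1$. Then
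$$\frac N2\le j+1\le N,\qquad\lambda_{k+1}+1\le j\le\lambda_k-1 .$$
By (11), both $\tilde r_j(\lambda_k)$ and $-\tilde r_j(\lambda_{k+1})$ are at least $N^a/16=(K_2+L)t_0$. By (15), $r_j^k\ge Lt_0$ and $r_j^{k+1}\le-Lt_0$. Hence $x_j^k>2Lt_0$ and $z_j^{k+1}>2Lt_0$, which contradicts (16).

So each step lowers $\lambda_k$ by less than $3$ as long as $\lambda_k\ge N/2$. We have $\lambda_0=N$, and $\mu_k\le\mu_0/4$ means $\lambda_k\le N/2$. Thus at least $N/6$ steps are needed. This completes the proof. $\square$

**Remark 4.1.** The constant $C_p$ in Lemma 3.5 is best possible for every $p\in(2,3)$. Suppose that a smaller constant $C'$ were valid, and choose $\kappa$ with $\gamma C'<1<\gamma C_p$. Then $p>p_*$. The proofs of Section 3 would give $O(n^{1/p})$ iterations for a fourfold reduction of $\mu$, contrary to Theorem 4.1.

## 5. CONCLUSION AND FUTURE WORKS

For quadratic programs with nonnegativity constraints only and condition number at most a fixed $\kappa>1$, the non-orthogonality of the Newton directions lowers the iteration exponent from $1/2$ to $\pi/(3\pi-2\varphi)$. Full-Newton steps with an adaptive barrier update attain this exponent. No sequence of Newton steps with bounded proximity has a smaller one in the worst case.

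Several questions remain open. Our two bounds differ by logarithmic factors. The lower bound concerns a fixed reduction of $\mu$, and it does not cover wide neighborhoods of the central path.

The upper bound does not cover the equality constraints $Ax=b$ allowed in [1]. For arbitrary $A$, no gain should be expected from $\kappa$ alone, since a small multiple of the identity has condition number one and makes the problem nearly linear. It would be interesting to determine the exponent for box constraints, and for a fixed number of equality constraints.
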